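# A Sharp Error Estimate for Primal-Dual Risk Minimization, and Problems on Which Plain Smoothing Is Faster

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Kouri and Surowiec combines the smoothing of a risk measure with a multiplier update. We study its accuracy on strongly convex problems with exactly solved subproblems. Let $r_k$ be penalty parameters bounded away from zero, $s_k$ their partial sums, and $e_k$ the distance from the $k$th iterate to the solution. For spectral risk measures with bounded spectrum, and under Lipschitz regularity of the data and the initial multiplier near the relevant quantiles, we prove that $e_k=O(1/s_k)$ and $\sum_k r_ks_{k+1}e_{k+1}^2<\infty$. For the average value-at-risk, we construct elliptic control problems showing that no weight tending to infinity can be inserted into this series, for any such penalty sequence with $r_0\ge1$. The worst-case order of the algorithm is therefore one. For the same risk measure and assumptions, smoothing without the multiplier update has order two. On our examples, its error can be made to decay at any prescribed speed.

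**Keywords** Average Value-at-Risk, Spectral Risk Measures, Method of Multipliers, Lower Bounds

**Mathematics Subject Classification (2020)** 49M29, 65K10, 90C15, 90C25

## 1 Introduction.

Consider the risk-averse optimization problem

$$\min_{z\in\mathcal Z_{\rm ad}}\{f(z)+\mathcal R(F(z))\},\tag{P}$$

in which a random loss $F(z)$ is assessed by a nonsmooth risk measure $\mathcal R$, such as the average value-at-risk (AVaR). Kouri and Surowiec have proposed two ways to reduce (P) to smooth problems. Epi-regularization [10] smooths $\mathcal R$ with a penalty parameter $r$, which is then increased. Their primal-dual algorithm [11] also recenters the smoothing at an updated multiplier after each solve. It uses fewer PDE solves than epi-regularization in all three sampled AVaR experiments of [11]. This agrees with the classical theory of nondegenerate nonlinear programs, where multiplier updates accelerate the penalty method [3].

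The results of [11] give no rate for the iterates. Recent work extends the algorithm to equality constraints [1] and to entropic updates on finite scenario spaces [2]. The available tools for rates come from the interpretation of the method as a dual proximal point iteration [9,14]. Write $e_k$ for the error of the $k$th decision and $s_k=r_0+\dots+r_{k-1}$. On strongly convex problems, this interpretation gives

$$\sum_k r_ke_{k+1}^2<\infty.\tag{1}$$

When the optimal loss has a bounded density, the dual of an AVaR problem resembles a bang-bang control problem with a Hölderian growth condition. Rates under such conditions are known for gradient projection [13], Bregman iteration [12] and forward-backward splitting [8]. These are the closest results known to us, and their counterpart here is $e_k=O(1/s_k)$.

We determine how far such estimates can be improved. Throughout, $f$ is strongly convex, $F$ is convex, the subproblems are solved exactly, and $\inf_kr_k>0$.

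- For spectral risk measures with bounded spectrum, Lipschitz regularity of the data and the initial multiplier near the relevant quantiles implies
$$\sum_k r_ks_{k+1}e_{k+1}^2<\infty\tag{2}$$
(Theorem 1). A bounded density does not suffice for this (Proposition 3).
- For AVaR at any level, and any penalty sequence with $r_0\ge1$, no weight tending to infinity can be inserted into (2). Without the regularity assumptions, the same holds for (1). Our examples are linear-quadratic elliptic control problems, and the initial multiplier is constant (Theorem 2).
- For AVaR under the regularity assumptions, epi-regularization has error $O(r^{-2})$ (Proposition 2). On our examples, its error can be made to decay at any prescribed speed.

For instance, take $r_k=10^k$, the schedule used for epi-regularization in [11]. We obtain a regular problem that epi-regularization solves exactly at its second step, while the primal-dual algorithm has error at least $c\,10^{-k}/(\sqrt k\log(2k))$ at every step $k\ge1$.

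The upper bound rests on a monotonicity formula, which we derive from a Hardy-type inequality on each level set of the multiplier. The lower bound uses a standard device from regularization theory, namely spreading an error over small singular values [5]. In our construction, the first multiplier update creates this error. The cancellation behind the order two of smoothing is familiar from smoothed quantile regression [6].

Section 2 states the assumptions, and Section 3 recalls the two methods. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 treats adaptive penalties, inexact solves and sampling, and Section 7 records what remains open.

## 2 Problem Formulation and Assumptions.

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space and $\mathcal Y=L^2(\Omega,\mathcal F,\mathbb P)$. Denote by $q_W$ the quantile function of $W$. Given a nondecreasing, nonconstant spectrum $\phi:(0,1)\to[0,1]$, we have

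$$\mathcal R(W):=\int_0^1\phi(p)q_W(p)\,dp=\max_{\theta\in\mathfrak D}\mathbb E[\theta W],$$

where $\mathfrak D$ is the closed convex set

$$\mathfrak D=\Big\{\theta\in\mathcal Y\ \Big|\ \mathbb E[\psi(\theta)]\le\int_0^1\psi(\phi(p))\,dp\ \text{ for all convex }\psi:\mathbb R\to\mathbb R\Big\}$$

(see [7, Ch. 4]). All elements of $\mathfrak D$ have the same mean and take values between $\phi_-:=\inf\phi$ and $\phi_+:=\sup\phi$.

We do not require $\phi$ to integrate to one. Replacing $(\phi,f,F)$ by $(c\phi,c^2f,cF)$ scales the multipliers below by $c$ and changes neither the decisions nor the penalties. Thus every bounded nonconstant spectrum is covered. The *AVaR case* is $\phi=1_{(\beta,1)}$ with $\beta\in(0,1)$. There we put $\kappa=1-\beta$, so that

$$\mathcal R=\kappa\,\mathrm{AVaR}_\beta,\qquad\mathfrak D=\{\theta\mid0\le\theta\le1,\ \mathbb E[\theta]=\kappa\}.$$

**Assumption 1** *The set $\mathcal Z_{\rm ad}$ is a nonempty closed convex subset of a Hilbert space $\mathcal Z$. The maps $f:\mathcal Z\to\mathbb R$ and $F:\mathcal Z\to\mathcal Y$ are continuously differentiable, $f$ is $\mu$-strongly convex with $\mu>0$, and $F$ is convex for the almost sure order.*

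Under Assumption 1, the Lagrangian $\ell(z,\theta)=f(z)+\mathbb E[\theta F(z)]$ has a saddle point $(z^\star,\lambda^\star)$ on $\mathcal Z_{\rm ad}\times\mathfrak D$, and $z^\star$ is the unique solution of (P). Set $Y=F(z^\star)$ and $D(z)=F(z)-Y$. The relevant quantiles of $Y$ are

$$t_v:=q_Y\big(\inf\{p\mid\phi(p)>v\}\big),\qquad\phi_-<v<\phi_+.$$

In the AVaR case, they all equal the value-at-risk $q_Y(\beta)$.

**Assumption 2** *There are $\delta,C_0>0$ and finitely many disjoint bounded open intervals such that each $(t_v-\delta,t_v+\delta)$ lies in one of them. For each of these intervals $U$, the event $\{Y\in U\}$ is, up to null sets, a product of measure spaces $\Gamma\times U$ on which*

$$Y(\zeta,y)=y,\qquad d\mathbb P=J(\zeta,y)\,d\zeta\,dy,$$

*and $\log J(\zeta,\cdot)$ is $C_0$-Lipschitz.*

Let $\operatorname{Lip}(W)$ be the least $L$ such that $W$ has a version that is $L$-Lipschitz in $y$ on each of these products. In particular, $\operatorname{Lip}(Y)=1$. Put $\|W\|_{\mathcal B}=\|W\|_\infty+\operatorname{Lip}(W)$.

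**Assumption 3** *For each $R>0$ there is $C_R$ such that $\|D(z)\|_{\mathcal B}\le C_R\|z-z^\star\|$ whenever $\|z-z^\star\|\le R$.*

*Remark 1* Let $\Omega=[-1,1]^n$ carry a positive Lipschitz density, and let $Y\in C^2(\Omega)$. Suppose that whenever $Y(\omega)$ lies in the closure of $\{t_v\}$, there is an $i$ with $|\omega_i|<1$ and $\partial_iY(\omega)\ne0$. A partition of unity gives a $C^1$ vector field $V$, tangent to the faces of the cube, with $V\cdot\nabla Y=1$ near these levels. Its flow provides the products in Assumption 2, and Liouville's formula bounds $\partial_y\log J$. Assumption 3 then holds if $F:\mathcal Z\to C^1(\Omega)$ is Lipschitz on bounded sets.

## 3 The Primal-Dual Algorithm and Epi-Regularization.

Let $\Pi$ be the projection onto $\mathfrak D$. The augmented Lagrangian of [11] is

$$L(z,\lambda,r)=\max_{\theta\in\mathfrak D}\Big\{\ell(z,\theta)-\frac1{2r}\|\theta-\lambda\|_{\mathcal Y}^2\Big\}.$$

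**Algorithm 1** (Kouri and Surowiec [11], with exact solves)

Given $\lambda_0$ with values in $[0,1]$ and penalties with $\inf_kr_k>0$, repeat for $k=0,1,\dots$

1. Let $z_{k+1}$ minimize $L(\cdot,\lambda_k,r_k)$ over $\mathcal Z_{\rm ad}$.
2. Set $\lambda_{k+1}=\Pi(\lambda_k+r_kF(z_{k+1}))$.

The function $L(\cdot,\lambda,r)$ is strongly convex, with gradient $\nabla_z\ell(z,\theta)$ evaluated at $\theta=\Pi(\lambda+rF(z))$. Hence $(z_{k+1},\lambda_{k+1})$ is the unique solution of

$$\lambda_{k+1}=\Pi(\lambda_k+r_kF(z_{k+1})),\qquad z_{k+1}=\operatorname*{arg\,min}_{z\in\mathcal Z_{\rm ad}}\ell(z,\lambda_{k+1}).\tag{3}$$

Adding a constant to $W$ does not change $\Pi(W)$, so all constant choices of $\lambda_0$ give the same iterates. *Epi-regularization* returns the minimizer $z(r)$ of $L(\cdot,0,r)$ over $\mathcal Z_{\rm ad}$. This is the first iterate of Algorithm 1 when $\lambda_0$ is constant and $r_0=r$.

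Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$. In the AVaR case, $\Pi(W)=\operatorname{clip}(W-t)$ for any constant $t$ that makes the mean equal to $\kappa$. Therefore (3) also describes the formulation with an auxiliary scalar variable in [11, Sect. 5].

We use the notation

$$e_k=\|z_k-z^\star\|,\qquad d_k=\tfrac12\|\lambda_k-\lambda^\star\|_{\mathcal Y}^2,\qquad s_k=\sum_{j<k}r_j,\qquad\tau_k=\sum_{j<k}\frac{r_j}{s_{j+1}}.$$

The Abel–Dini theorem gives $\tau_k\to\infty$. Comparison with integrals gives, for $k\geq1$,

$$1\le\tau_k\le\min\{k,\,1+\log(s_k/r_0)\},\qquad\sum_{j\ge0}\frac{r_j}{s_{j+1}^2}\le\frac2{r_0}.\tag{4}$$

We also need two standard inequalities. Adding the quadratic growth estimates for $\ell(\cdot,\lambda^\star)$ and $\ell(\cdot,\lambda_{k+1})$ at their minimizers yields

$$\mu e_{k+1}^2\le\mathbb E[(\lambda^\star-\lambda_{k+1})D(z_{k+1})].\tag{5}$$

The variational inequality for $\Pi$ yields

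$$\begin{aligned}r_k\mathbb E[(\lambda^\star-\lambda_{k+1})F(z_{k+1})]&\le\mathbb E[(\lambda_{k+1}-\lambda_k)(\lambda^\star-\lambda_{k+1})]\\&=d_k-d_{k+1}-\tfrac12\|\lambda_{k+1}-\lambda_k\|_{\mathcal Y}^2.\end{aligned}\tag{6}$$

Since $\mathbb E[(\lambda^\star-\lambda_{k+1})Y]\ge0$, we recover (1) under Assumption 1 alone:

$$\mu\sum_kr_ke_{k+1}^2\le d_0\le\tfrac12.\tag{7}$$

## 4 Convergence Analysis.

Assumptions 1–3 hold throughout this section. The letter $C$ denotes constants independent of $k$. Integrals in $v$ without limits are over $(\phi_-,\phi_+)$. We first identify the optimal multiplier.

**Lemma 1** *We have $\lambda^\star=\phi_-+\int1_{\{Y>t_v\}}\,dv$. In particular, $v>\lambda^\star$ implies $Y\le t_v$, and $v<\lambda^\star$ implies $Y>t_v$. For all $\theta\in\mathfrak D$,*

$$\mathbb E[(\lambda^\star-\theta)Y]\ge\mathbb E\int_{\lambda^\star}^{\theta}(t_v-Y)\,dv\ge\frac1C\big(\mathbb E|\theta-\lambda^\star|\big)^2.\tag{8}$$

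*Proof* Let $\bar\lambda$ be given by the stated formula. The two implications hold for $\bar\lambda$ because $t_v$ is nondecreasing in $v$. Assumption 2 gives $\mathbb P(|Y-t_v|\le h)\le Ch$ for all $v$ and all $h>0$. Thus $Y$ has no atom at any $t_v$. Writing $Y=q_Y(V)$ with $V$ uniform on $(0,1)$, we obtain $\bar\lambda=\phi(V)\in\mathfrak D$.

Choose a convex $\psi$ with $\psi'(v)=t_v$ almost everywhere on $(\phi_-,\phi_+)$. The inequality $\mathbb E[\psi(\theta)]\le\mathbb E[\psi(\bar\lambda)]$ is the first inequality in (8), with $\bar\lambda$ in place of $\lambda^\star$.

Let $A_v$ be the event that $v$ lies strictly between $\theta$ and $\bar\lambda$. The middle term of (8) equals $\int\mathbb E[|Y-t_v|1_{A_v}]\,dv$, and $\mathbb E|\theta-\bar\lambda|=\int\mathbb P(A_v)\,dv$. Integrating

$$\mathbb P(A_v)\le Ch+h^{-1}\mathbb E[|Y-t_v|1_{A_v}]$$

in $v$ and minimizing over $h$ proves the second inequality. Hence $\bar\lambda$ is the only maximizer of $\mathbb E[\theta Y]$ over $\mathfrak D$, and so $\bar\lambda=\lambda^\star$. □

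**Lemma 2** *For every $W\in\mathcal Y$, we have $\operatorname{Lip}(\Pi(W))\le\operatorname{Lip}(W)$.*

*Proof* Put $\theta=\Pi(W)$. Then $\theta$ maximizes $\theta'\mapsto\mathbb E[\theta'(W-\theta)]$ over $\mathfrak D$, which contains every random variable with the law of $\theta$. By the equality case of the Hardy–Littlewood rearrangement inequality, $\theta$ and $W-\theta$ are comonotone. Two comonotone random variables are nondecreasing $1$-Lipschitz functions of their sum [4, Prop. 4.5]. Hence $\theta$ is a $1$-Lipschitz function of $W$. □

The next estimate is the main tool. Its exact factor $M/(M+r)$ is needed for (2).

**Lemma 3** *Set $c_0=C_0+2/\delta$. Let $w$ take values in $[0,1]$, let $\operatorname{Lip}(w)+c_0\le M<\infty$, and let $S$ be either $\{Y>t_v\}$ or $\{Y<t_v\}$. Then, for all $r>0$,*

$$\mathbb E[(w-r|Y-t_v|)_+1_S]\le\frac M{M+r}\,\mathbb E[w1_S].$$

*Proof* After translating and possibly reflecting $Y$, we may assume $t_v=0$ and $S=\{Y>0\}$. For fixed $\zeta$, the function $y(1-y/\delta)wJ$ vanishes at $y=0$ and $y=\delta$. Integrating its derivative gives

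$$\int_0^\delta wJ\,dy=\int_0^\delta y\Big[\frac{2w}\delta-\Big(1-\frac y\delta\Big)(\partial_yw+w\,\partial_y\log J)\Big]J\,dy\le M\int_0^\delta y\,1_{\{w>0\}}J\,dy.$$

Here we used that $\partial_yw=0$ almost everywhere on $\{w=0\}$. On $\{Y\ge\delta\}$ we have $w\le\delta^{-1}Y1_{\{w>0\}}$. Therefore

$$\mathbb E[w1_S]\le M\,\mathbb E[Y1_{\{w>0\}}1_S].$$

Apply this inequality to $w_u=(w-u|Y|)_+$ for $u\geq0$, with $M+u$ in place of $M$. The function $h(u)=\mathbb E[w_u1_S]$ is Lipschitz, and $h'(u)=-\mathbb E[Y1_{\{w_u>0\}}1_S]$ almost everywhere. Hence $h+(M+u)h'\le0$, so $(M+u)h(u)$ is nonincreasing. □

Applying Lemma 3 at every level of the multiplier gives a monotonicity formula.

**Proposition 1** *If $\operatorname{Lip}(\lambda_k)+c_0\le M<\infty$, then*

$$(M+r_k)\big(d_{k+1}+\mu r_ke_{k+1}^2\big)\le Md_k.\tag{9}$$

*Proof* By (5), (6) and (8),

$$\begin{aligned}d_{k+1}+\mu r_ke_{k+1}^2&\le d_k-\tfrac12\|\lambda_{k+1}-\lambda_k\|_{\mathcal Y}^2-r_k\mathbb E[(\lambda^\star-\lambda_{k+1})Y]\\&\le\mathbb E\int_{\lambda^\star}^{\lambda_{k+1}}\big(\lambda_k-v-r_k(t_v-Y)\big)\,dv.\end{aligned}$$

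Split according to the sign of $\lambda_{k+1}-\lambda^\star$. By the implications in Lemma 1 and $\mathbb P(Y=t_v)=0$, the last expression is at most

$$\int\mathbb E\Big[\big((\lambda_k-v)_+-r_k|Y-t_v|\big)_+1_{\{Y<t_v\}}+\big((v-\lambda_k)_+-r_k|Y-t_v|\big)_+1_{\{Y>t_v\}}\Big]dv.$$

Lemma 3 bounds this by

$$\frac M{M+r_k}\,\mathbb E\int\Big[(\lambda_k-v)_+1_{\{Y<t_v\}}+(v-\lambda_k)_+1_{\{Y>t_v\}}\Big]dv.$$

The first indicator forces $v\ge\lambda^\star$, and the second forces $v\le\lambda^\star$. The inner integral is therefore at most $\frac12(\lambda_k-\lambda^\star)^2$. □

**Theorem 1** *Let Assumptions 1–3 hold, and run Algorithm 1 with $\operatorname{Lip}(\lambda_0)<\infty$. Then:*

*(a) $e_k=O(1/s_k)$ and $\|\lambda_k-\lambda^\star\|_{\mathcal Y}^2=O(1/s_k)$.*

*(b) $\sum_kr_ks_{k+1}e_{k+1}^2<\infty$. In particular, $\min_{1\le j\le k}s_je_j=o(\tau_k^{-1/2})$.*

*Proof* The errors are bounded by (7), so $\operatorname{Lip}(D(z_k))\le C_1e_k$ for some $C_1$. Define

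$$M_0=\operatorname{Lip}(\lambda_0)+c_0,\qquad M_{k+1}=M_k+r_k+C_1r_ke_{k+1}.$$

Then $M_k\ge s_k$, and Lemma 2 gives $M_k\ge\operatorname{Lip}(\lambda_k)+c_0$ by induction. Write $M_{k+1}=(1+\eta_k)(M_k+r_k)$. By (4), (7) and the Cauchy–Schwarz inequality,

$$\sum_k\eta_k\le C_1\sum_k\frac{r_ke_{k+1}}{s_{k+1}}<\infty.$$

Proposition 1 gives

$$M_{k+1}d_{k+1}+\mu r_kM_{k+1}e_{k+1}^2\le(1+\eta_k)M_kd_k.\tag{10}$$

Thus $M_kd_k$ is bounded, which proves the dual estimate in (a). Summing (10) shows that the series in (b) converges. Its terms are $(\tau_{k+1}-\tau_k)(s_{k+1}e_{k+1})^2$, and $\tau_k\to\infty$, so the second claim in (b) follows.

It remains to bound $e_k$. For $k\ge1$, set

$$\Delta_k:=\ell(z^\star,\lambda^\star)-\ell(z_k,\lambda_k)\ge\mathbb E[(\lambda^\star-\lambda_k)Y]+\tfrac\mu2e_k^2.$$

This sequence is nonincreasing, since $\ell(z_k,\lambda_k)\le\ell(z_{k+1},\lambda_k)\le\ell(z_{k+1},\lambda_{k+1})$. Moreover, $\Delta_{k+1}\le\mathbb E[(\lambda^\star-\lambda_{k+1})F(z_{k+1})]$. By (6) and (8),

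$$r_k\Delta_{k+1}\le d_k-d_{k+1},\qquad r_k\Delta_{k+1}\le\mathbb E|\lambda_{k+1}-\lambda^\star|\le C\sqrt{\Delta_{k+1}}.$$

Given $k\ge1$, let $j$ be the least index with $s_j\ge s_k/3$. If $s_j\le2s_k/3$, the first inequality gives $(s_k-s_j)\Delta_k\le d_j\le C/s_j$. Otherwise $r_{j-1}>s_k/3$, and the second gives $\Delta_k\le\Delta_j\le C/r_{j-1}^2$. In both cases $\Delta_k\le C/s_k^2$. □

For geometrically growing penalties, part (b) says that the sequence $(r_ke_{k+1})$ is square summable. For AVaR, omitting the multiplier update gives a much stronger guarantee.

**Proposition 2** *In the AVaR case, Assumptions 1–3 imply $\|z(r)-z^\star\|=O(r^{-2})$ as $r\to\infty$.*

*Proof* Let $t=q_Y(\beta)$. For $|m|\le\frac12$, put $\theta_m=\operatorname{clip}(\frac12+m+r(Y-t))$. As a function of $y$, the difference $\theta_m-\lambda^\star$ vanishes for $|y-t|\ge1/r$ and has integral $m/r$. The function $Q_W(y)=\int_\Gamma WJ\,d\zeta$ is bounded and Lipschitz near $t$, with constants $O(\|W\|_{\mathcal B})$. Hence

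$$\mathbb E[W(\theta_m-\lambda^\star)]=\frac mrQ_W(t)+O\big(\|W\|_{\mathcal B}\,r^{-2}\big).$$

Take $W=1$. Since $Q_1(t)>0$, for large $r$ there is $m=O(1/r)$ with $\mathbb E[\theta_m]=\kappa$. For this $m$ we have $\theta_m=\Pi(rY)$, and therefore

$$|\mathbb E[W(\Pi(rY)-\lambda^\star)]|\le C\|W\|_{\mathcal B}\,r^{-2}.$$

Now take $W=D(z(r))$. By (5) and the monotonicity of $\Pi$,

$$\mu\|z(r)-z^\star\|^2\le\mathbb E[W(\lambda^\star-\Pi(rY+rW))]\le\mathbb E[W(\lambda^\star-\Pi(rY))].$$

By (7) and Assumption 3, the right-hand side is at most $C\|z(r)-z^\star\|r^{-2}$. □

## 5 Lower Bounds for a Linear Elliptic PDE.

We now work in the AVaR case, with arbitrary $\beta\in(0,1)$. In our construction, smoothing causes a very small error in one Fourier coefficient of the control. The multiplier update passes the square of this error to infinitely many other modes, from which it is removed only slowly.

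### 5.1 The Control Problem.

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal cosine basis of $L^2(0,\pi)$, and set $a_i=(1+i^2)^{-2}$. The control space $\mathcal Z=\mathcal Z_{\rm ad}$ consists of the functions $z=\sum_{i\ge1}x_i\varphi_i$ with mean zero. The construction has three parameters:

- an exponent $\nu\in\{0,1\}$;
- a probability vector $(p_i)_{i\ge1}$ with $p_1=\frac12$;
- an odd measurable function $\chi$ on $[-1,1]$ with $0\le\chi\le\frac18$ on $[0,1]$.

Let $I$ be a random index with $\mathbb P(I=i)=p_i$, and let $\sigma$ be an independent fair sign. Put $c_*=\frac12\min\{\beta,\kappa\}$. Given $(I,\sigma)$, let the law of a random variable $X$, restricted to $(-1,1)$, be

- the density $c_*(1+\sigma\chi(y))$, if $I=1$;
- the density $c_*$, if $I\ge2$ and $\nu=1$;
- an atom of mass $c_*$ at zero, if $I\ge2$ and $\nu=0$.

Distribute the remaining mass uniformly on each of $[-2,-1]$ and $[1,2]$, in such proportions that

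$$\lambda^\star:=1_{\{X>0\}}+\tfrac121_{\{X=0\}}\qquad\text{satisfies}\qquad\mathbb E[\lambda^\star\mid I,\sigma]=\kappa.$$

The choice of $c_*$ makes this possible. When $\nu=0$, we adjoin an independent uniform variable to keep $\Omega$ atomless.

Let the random operator $B$ multiply $x_1$ by $(1+\sigma1_{\{I\ge2\}})^{1/2}$ and leave the other coefficients unchanged. The state $u=u(z)$ solves

$$-u''+u=Bz+\sigma\varphi_I+(2X+5-a_I)^{1/2}\varphi_0\ \text{ in }(0,\pi),\qquad u'(0)=u'(\pi)=0.$$

We consider (P) with

$$f(z)=\tfrac12\|z\|^2_{L^2(0,\pi)},\qquad F(z)=\tfrac12\|u(z)\|^2_{L^2(0,\pi)}.\tag{11}$$

Expansion in the cosine basis gives

$$F(z)=X+\tfrac52+\tfrac12\sum_{i\ge1}a_ix_i^2+\sigma g_I(z),\qquad g_i(z):=a_ix_i+\tfrac18x_1^21_{\{i\ge2\}}.\tag{12}$$

Assumption 1 holds with $\mu=1$. Since $a_i\to0$, the map $F$ is also completely continuous, as required in [11].

For $\theta\in\mathfrak D$, put $n_i=\mathbb E[\sigma\theta1_{\{I=i\}}]$. By (12), the minimizer of $\ell(\cdot,\theta)$ has coefficients

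$$x_1=-\frac{n_1}{4H},\qquad x_i=-\frac{a_in_i}{1+\kappa a_i}\quad(i\ge2),\qquad H:=1+\frac14\Big(\kappa+\sum_{i\ge2}n_i\Big)\in\Big[1,\frac32\Big].\tag{13}$$

All $n_i$ vanish for $\theta=\lambda^\star$, and $\lambda^\star$ maximizes $\mathbb E[\theta X]$ over $\mathfrak D$. Thus $(0,\lambda^\star)$ is a saddle point, $z^\star=0$, and $Y=X+\frac52$.

If $\nu=1$ and $\chi$ is Lipschitz, then Assumption 2 holds with $\zeta=(I,\sigma)$ and $U=(\frac32,\frac72)$. Assumption 3 then follows from (12), because $D(z)$ does not depend on $X$.

### 5.2 The Iterates.

For $s\ge1$ and a sequence $m=(m_i)$ in $[0,\frac14]$, define

$$\theta(m,s)=\operatorname{clip}\big(\tfrac12+\sigma m_I+sX\big).$$

The difference $\theta(m,s)-\lambda^\star$ vanishes on $\{|X|\ge1\}$. It changes sign under $(\sigma,X)\mapsto(-\sigma,-X)$, and this map preserves the law on $\{|X|<1\}$. Hence $\theta(m,s)\in\mathfrak D$. Direct integration gives

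$$n_1=\frac{c_*}{2s}\big(m_1-b_s(m_1)\big),\qquad n_i=\frac{c_*p_im_i}{s^\nu}\quad(i\ge2),\tag{14}$$

where

$$b_s(m_1)=s\int_{-1}^1|\chi(y)|\,\big|\operatorname{clip}(\tfrac12+m_1+sy)-1_{\{y>0\}}\big|\,dy.$$

The second factor in the integrand vanishes for $|y|\ge1/s$ and has integral $(\frac14+m_1^2)/s$. Therefore

$$0\le b_s(m_1)\le\sup_{|y|\le1/s}|\chi(y)|\le\tfrac18.\tag{15}$$

Denote the coefficients of $z_k$ by $x_{k,i}$, and set

$$\alpha_k=\frac{r_k}{s_{k+1}^\nu},\qquad\gamma_i=\frac{c_*p_ia_i^2}{1+\kappa a_i}.$$

**Lemma 4** *Apply Algorithm 1 to (11) with constant $\lambda_0$ and $r_0\ge1$. There are $m_{k,i}\in[0,\frac14]$, with $m_{0,i}=0$, such that $\lambda_k=\theta(m_k,s_k)$ for $k\ge1$ and*

$$m_{k+1,1}=m_{k,1}+\tfrac14r_kx_{k+1,1},\qquad m_{k+1,i}=\frac{m_{k,i}+\frac18r_kx_{k+1,1}^2}{1+\alpha_k\gamma_i}\quad(i\ge2).\tag{16}$$

*Moreover, for $k\ge1$ there is $H_k\in[1,\frac32]$ such that*

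$$x_{k,1}=\frac{c_*\big(b_{s_k}(m_{k,1})-m_{k,1}\big)}{8H_ks_k},\qquad x_{k,i}=-\frac{\gamma_im_{k,i}}{a_is_k^\nu}\quad(i\ge2).\tag{17}$$

*Proof* We may take $\lambda_0=\frac12$. We argue by induction and include in the hypothesis the bound

$$m_{k,i}\le\frac1{32}\sum_{j<k}\frac{r_j}{s_{j+1}^2}\qquad(i\ge2).\tag{18}$$

By (4), its right-hand side never exceeds $\frac1{16}$. Put $s=s_{k+1}$. We construct a candidate for the next iterate and then verify (3).

Consider the compact interval

$$\mathcal I=\Big\{\xi\ \Big|\ |\xi|\le\frac1{2s},\ \ 0\le m_{k,1}+\frac{r_k\xi}4\le\frac14\Big\},$$

which contains zero. For $\xi\in\mathcal I$, define $m'=m'(\xi)$ by the right-hand sides of (16), with $\xi$ in place of $x_{k+1,1}$. Then $m'$ has entries in $[0,\frac14]$ and satisfies (18) with $k+1$ in place of $k$.

Let $z'(\xi)$ minimize $\ell(\cdot,\theta(m',s))$. By (13) and (14), its first coefficient is

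$$\Xi(\xi)=\frac{c_*\big(b_s(m_1')-m_1'\big)}{8Hs}.$$

This function is continuous, and $|\Xi|<1/(2s)$. At the left endpoint of $\mathcal I$, either $\xi=-1/(2s)$, or $m_1'=0$ and $\Xi(\xi)\ge0\ge\xi$. In both cases $\Xi(\xi)\ge\xi$. At the right endpoint, either $\xi=1/(2s)$, or $m_1'=\frac14$ and $\Xi(\xi)<0\le\xi$ by (15). In both cases $\Xi(\xi)\le\xi$. Hence $\Xi$ has a fixed point $\xi$, which we now fix.

By (13), (14) and the definition of $m'$,

$$m_i'-m_{k,i}=r_kg_i(z')\quad(i\ge1),\qquad|g_1(z')|\le\frac1{8s},\qquad|g_i(z')|\le\frac1{8s^\nu}\quad(i\ge2).$$

Put $W=\frac12+\sigma m_{k,I}+s_kX$ and $V=X+\sigma g_I(z')$. Then $\lambda_k=\operatorname{clip}(W)$ and $\theta(m',s)=\operatorname{clip}(W+r_kV)$.

If $W>1$, then $X>1/(4s)$. If in addition $\nu=0$ and $I\ge2$, then even $X\ge1$. The bounds on $g_i$ therefore show that $W>1$ implies $V>0$. Likewise, $W<0$ implies $V<0$. Consequently

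$$\operatorname{clip}(\lambda_k+r_kV)=\operatorname{clip}(W+r_kV)=\theta(m',s).$$

This random variable has mean $\kappa$, and $F(z')-V$ is constant by (12). So it equals $\Pi(\lambda_k+r_kF(z'))$. The pair $(z',\theta(m',s))$ thus solves (3) and is the next iterate. Formula (17) follows from (13) and (14). □

### 5.3 Sharpness of the Error Estimates.

Let $\varepsilon:[1,\infty)\to[0,1]$ be nonincreasing. It prescribes the accuracy of epi-regularization. We call a penalty sequence *admissible* if $\inf_kr_k>0$, $r_0\ge1$ and $\varepsilon(3r_0)>0$. The last condition is automatic when $\varepsilon$ is positive, as for $\varepsilon(r)=e^{-r}$.

**Theorem 2** *Let $\beta\in(0,1)$ and $\nu\in\{0,1\}$, and take $\chi(y)=\frac18\int_0^y\varepsilon(1/|t|)\,dt$. For every choice of $(p_i)$, problem (11) satisfies Assumption 1, and also Assumptions 2 and 3 if $\nu=1$. Epi-regularization satisfies*

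$$\|z(r)-z^\star\|\le\varepsilon(r)\qquad\text{for all }r\ge1.$$

*For Algorithm 1 with constant $\lambda_0$, the following hold.*

*(a) There is a single choice of $(p_i)$ such that, for every admissible penalty sequence and every $k\ge1$,*

$$e_k\ge\frac c{s_k\sqrt{\tau_k}\,\log(2\tau_k)}\ \text{ if }\nu=1,\qquad e_k\ge\frac c{\sqrt{s_k}\,\log(2s_k)}\ \text{ if }\nu=0.$$

*Here $c>0$ depends only on the problem and on $r_0$.*

*(b) For every admissible penalty sequence and all positive weights $w_k\to\infty$, there is a choice of $(p_i)$ such that*

$$\sum_kw_k\,r_ks_{k+1}^\nu e_{k+1}^2=\infty.$$

*Proof* The function $\chi$ is Lipschitz, so the assumptions were verified in Section 5.1. It is also nondecreasing, and $\chi(1/r)\le\varepsilon(r)/8$.

Consider the first step with $r_0=r\ge1$, so that $z_1=z(r)$. By (16) we have $x_{1,1}=4m_{1,1}/r\ge0$. By (15) and (17) we have $x_{1,1}\le\chi(1/r)/r$. For $i\ge2$, it follows that

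$$|x_{1,i}|\le p_im_{1,i}\le\tfrac18p_i\,r\,x_{1,1}^2\le p_ix_{1,1}.$$

Thus $\|z(r)\|\le2\chi(1/r)\le\varepsilon(r)$.

Now let the penalties be admissible. Then $\chi>0$ on $(1/(3r_0),1/(2r_0))$, so $b_{r_0}(0)>0$. If $x_{1,1}$ were zero, then $m_{1,1}$ would be zero by (16), contradicting (17). Hence $\eta:=\frac18r_0x_{1,1}^2>0$.

Put $T_k=\sum_{j<k}\alpha_j$. This equals $\tau_k$ if $\nu=1$ and $s_k$ if $\nu=0$, so $1\le T_k\to\infty$. By (16), for $i\ge2$ and $k\ge1$,

$$m_{k,i}\ge\eta\prod_{j<k}(1+\alpha_j\gamma_i)^{-1}\ge\eta\exp(-\gamma_iT_k).$$

Since $(\gamma_i/a_i)^2\ge\frac12c_*p_i\gamma_i$, formula (17) gives

$$s_k^{2\nu}e_k^2\ge\frac{c_*\eta^2}2\sum_{i\ge2}p_i\gamma_i\exp(-2\gamma_iT_k).\tag{19}$$

For (a), set $p_{2^n}=1/(2n(n+1))$ for $n\ge1$, and $p_i=0$ for all other $i\ge2$. The numbers $\gamma_{2^n}$ are at most $2^{-n}$, and the ratios $\gamma_{2^{n+1}}/\gamma_{2^n}$ are bounded away from zero. Let $n\geq1$ be least with $\gamma_{2^n}T_k\le1$. Then $n\le1+\log_2T_k$, and $\gamma_{2^n}T_k$ is bounded below by a positive constant. The term $i=2^n$ in (19) yields

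$$s_k^{2\nu}e_k^2\ge\frac{c^2}{T_k\log^2(2T_k)},$$

which is (a).

For (b), note that $\bar w_K:=T_K^{-1}\sum_{k<K}w_k\alpha_k\to\infty$. Set

$$\gamma_i^{(n)}=\frac{c_*2^{-n-1}a_i^2}{1+\kappa a_i}.$$

For fixed $n$, these numbers decrease to zero in $i$, and consecutive ratios are at least an absolute constant $c_1>0$.

Starting from $i_0=1$, choose $K_n$ so large that $\bar w_{K_n}\ge2^n$ and $\gamma^{(n)}_{i_{n-1}}T_{K_n}>1$. Let $i_n>i_{n-1}$ be least with $\gamma_{i_n}^{(n)}T_{K_n}\le1$. Put $p_{i_n}=2^{-n-1}$ for $n\ge1$, and $p_i=0$ for all other $i\ge2$. Then $c_1\le\gamma_{i_n}T_{K_n}\le1$, so

$$p_{i_n}\gamma_{i_n}\sum_{k<K_n}w_k\alpha_k\exp(-2\gamma_{i_n}T_{k+1})\ge\tfrac12c_1\exp(-2)\qquad\text{for every }n\geq1.$$

Since $r_ks_{k+1}^\nu=\alpha_ks_{k+1}^{2\nu}$, summing over $n$ and using (19) proves (b). □

*Remark 2* The example in the introduction is the case $\nu=1$, $\varepsilon=1_{[1,10)}$ and $r_k=10^k$. Part (a) also shows that no bound $e_k=O(h(s_k)/s_k)$ with $h(s)\to0$ holds for all penalty sequences. Indeed, $\tau_k\le k$, and the penalties may grow so fast that $h(s_k)\le1/k$ for $k\ge2$.

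Our last example shows that Theorem 1(b) cannot be deduced from bounds on the density of the optimal loss.

**Proposition 3** *Let $r_k=10^k$ and let $\lambda_0$ be constant. There is a problem (11) with $\limsup_ks_ke_k>0$ for which $Y$ has a constant density near its value-at-risk. This problem satisfies Assumptions 1–3, except that $\log J$ is only bounded. In particular, the series (2) diverges.*

*Proof* Take $\nu=1$ and any $(p_i)$. On $[0,1]$, let $\chi$ equal $\frac18$ on the intervals $[1/(8s_{n^2}),1/(4s_{n^2})]$, $n\ge1$, and zero elsewhere. Averaging over $\sigma$ shows that $X$ has density $c_*$ on $(-1,1)$. The conditional densities there lie between $\frac78c_*$ and $\frac98c_*$.

Let $k=n^2$ and $m\in[0,\frac14]$. Integrating over $[-1/(4s_k),-1/(8s_k)]$ gives $b_{s_k}(m)\ge1/256$. Since $s_{k+1}>10s_k$, only the intervals with index greater than $n$ contribute to $b_{s_{k+1}}(m)$. Therefore

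$$b_{s_{k+1}}(m)\le s_{k+1}/s_{(n+1)^2}\to0.$$

Suppose that $s_ke_k\to0$. Then (16) gives $m_{k+1,1}-m_{k,1}\to0$, and (17) gives $b_{s_k}(m_{k,1})-m_{k,1}\to0$. Hence $b_{s_{k+1}}(m_{k+1,1})-b_{s_k}(m_{k,1})\to0$, contradicting the two bounds above. Since $r_k\ge\frac9{10}s_{k+1}$, the terms of (2) do not tend to zero. □

## 6 Consequences for Practical Implementations.

Algorithm 2 of [11] chooses nondecreasing penalties adaptively. Theorem 2(a) uses one problem for all admissible sequences. It therefore applies to that rule with exact solves, up to termination, and to every other rule that produces an admissible sequence.

The series estimate also tolerates inexact solves. Suppose $z_{k+1}$ is only $\epsilon_k$-stationary for $L(\cdot,\lambda_k,r_k)$, meaning that

$$\langle\nabla_zL(z_{k+1},\lambda_k,r_k),z-z_{k+1}\rangle\ge-\epsilon_k\|z-z_{k+1}\|\qquad\forall z\in\mathcal Z_{\rm ad}.$$

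Then (5) holds with left-hand side $\frac\mu2e_{k+1}^2-\frac1{2\mu}\epsilon_k^2$, and (6) is unchanged. If $\sum_kr_ks_{k+1}\epsilon_k^2<\infty$, the additional terms in (7) and (10) are summable, so Theorem 1(b) remains true.

Finally, expectations are usually replaced by sample averages. For a fixed sample, Assumption 2 fails and the eventual rate may be faster. However, the lower bounds apply to any estimate that is uniform in the sample size.

**Proposition 4** *Fix a problem (11), a penalty sequence and a constant $\lambda_0$. Replace $\mathbb P$ by the empirical measure of $N$ independent samples, and denote the resulting iterates and solution by $z_k^N$ and $z^{\star,N}$. For each $k\ge1$, almost surely*

$$\|z_k^N-z^{\star,N}\|\to e_k\qquad\text{as }N\to\infty.$$

*Proof* Let $\mathbb E_N$, $\|\cdot\|_N$ and $\Pi_N$ denote the empirical mean, $L^2$ norm and projection. Suppose that $\|\lambda_k^N-\lambda_k\|_N\to0$, as is true for $k=0$.

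Both $\lambda_{k+1}$ and $\Pi_N(\lambda_k+r_kF(z_{k+1}))$ are clipped translates of the same function, so one dominates the other. Their empirical $L^1$ distance is thus $|\mathbb E_N[\lambda_{k+1}]-\kappa|$, which tends to zero. Both take values in $[0,1]$, so nonexpansiveness of $\Pi_N$ gives

$$\|\Pi_N(\lambda_k^N+r_kF(z_{k+1}))-\lambda_{k+1}\|_N\to0.$$

The pointwise gradients of $F$ at $z_{k+1}$ are uniformly bounded. By the strong law of large numbers in $\mathcal Z$, the gradient of the sampled subproblem at $z_{k+1}$ therefore tends to $\nabla_z\ell(z_{k+1},\lambda_{k+1})=0$. Strong convexity gives $z_{k+1}^N\to z_{k+1}$. Hence $F(z_{k+1}^N)\to F(z_{k+1})$ uniformly, and $\|\lambda_{k+1}^N-\lambda_{k+1}\|_N\to0$. This completes the induction.

In particular, the sampled epi-regularized solutions satisfy $z^N(r)\to z(r)$ for every integer $r\ge1$. The proof of (7) applies to the empirical measure and gives $\|z^N(r)-z^{\star,N}\|^2\le1/(2r)$. Letting first $N$ and then $r$ tend to infinity shows that $z^{\star,N}\to z^\star$. □

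## 7 Conclusions and Outlook.

On strongly convex AVaR problems satisfying Assumptions 1–3, the exact primal-dual algorithm has worst-case order one in the accumulated penalty, and the series (2) admits no weight tending to infinity. Epi-regularization has order two on the same class. Even finite exactness of epi-regularization does not improve the worst-case behavior of the multiplier method.

These statements compare accuracy at given penalties. They do not measure the cost of the inner solver, and so they do not conflict with the computational savings reported in [11].

One logarithmic question remains open. Theorem 1 gives $s_ke_k=o(\tau_k^{-1/2})$ along a subsequence, but only $s_ke_k=O(1)$ for the whole sequence under general penalties. We do not know whether the stronger bound holds at every iterate.
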